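# Tight Query Bounds for Learning Residual Symbolic Finite Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, how many queries are needed to learn a residual symbolic finite automaton (RSFA) from a learner for its predicates. Let the target have $n$ residual languages, of which $k$ are prime. Let $\mathcal E$ and $\mathcal M$ bound the equivalence and membership queries of the predicate learner, and let $m$ bound the length of counterexamples. Chubachi, Hendrian, Yoshinaka and Shinohara showed that $O(n^6(\mathcal E+\mathcal M)+n^5\mathcal E\log m)$ queries suffice. We show that the optimal number is $\Theta(k^2(\mathcal E+\mathcal M)+k\mathcal E\log m)$. This bound does not depend on $n$, which can be exponential in $k$. In terms of $n$, the optimal number is $\Theta(n(\mathcal E+\mathcal M)\log n+n\mathcal E\log m)$. The optimal learner is not computationally efficient, so we also give a polynomial-time learner with $O(n^2\mathcal E)$ equivalence queries and $O(n^2\mathcal M\log^2 n+n^2\mathcal E\log(nm))$ membership queries. Among bounds free of $\mathcal M$, its number of equivalence queries is optimal even when $k=O(\log n)$.

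## 1 Introduction

The standard model for learning a regular language by asking questions is due to Angluin [1]. A *minimally adequate teacher (MAT)* answers *membership queries (MQs)* and *equivalence queries (EQs)*. Her algorithm identifies the minimum deterministic automaton with a number of queries polynomial in the number of states, the alphabet size and the counterexample length.

When the alphabet is huge or infinite, one uses *symbolic finite automata (SFAs)* [18], whose edges carry predicates. Argyros and D'Antoni [2] showed that deterministic SFAs can be learned over any Boolean algebra that has its own MAT learner $\Lambda$. Fisman et al. [11] showed that learnability of the algebra is also necessary. Sharper bounds are known for particular algebras, such as the one over the rationals studied by Hagedorn et al. [12]. Our concern is the general case, where $\Lambda$ is a black box.

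The number of states can be reduced by using the *residual automata* of Denis et al. [9], for which Bollig et al. [6] gave a MAT learner. A language with $n$ residual languages needs $n$ states in a deterministic automaton. A residual automaton needs one state for each of the $k$ *prime* residual languages, and $k$ may be logarithmic in $n$. Chubachi et al. [8] combined the two ideas in *residual symbolic finite automata (RSFAs)*. Their main theorem [8, Theorem 2] states that a reduced RSFA can be learned with
$$O(n^4\mathcal E)\ \text{EQs}\qquad\text{and}\qquad O(n^6(\mathcal E+\mathcal M)+n^5\mathcal E\log m)\ \text{MQs}.$$
One can do better by running the algorithm of [2] and converting its output. This takes $O(n^3\mathcal E)$ EQs and $O(n^4\mathcal M+n^4\mathcal E\log m)$ MQs, and we know of no better published bound for arbitrary algebras. None of these bounds benefits from the RSFA being small.

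In this paper, we prove the following results, with $\mathcal E$ and $\mathcal M$ defined as in [8].

1. A reduced RSFA can be learned with $O(\mathcal Q)$ queries in total (Theorem 1), where
$$\mathcal Q=\min\bigl\{\,k^2(\mathcal E+\mathcal M)+k\mathcal E\log m,\ \ n(\mathcal E+\mathcal M)\log n+n\mathcal E\log m\,\bigr\}.\tag{1}$$
Each of the two expressions is optimal in its parameters (Theorem 3). This result concerns queries only: the running time and the intermediate hypotheses are not polynomially bounded.
2. In polynomial time, and with hypotheses of at most $n$ states, $O(n^2\mathcal E)$ EQs and $O(n^2\mathcal M\log^2n+n^2\mathcal E\log(nm))$ MQs suffice (Theorem 2).
3. If $\mathcal M$ is unrestricted, $\Omega(n^2\mathcal E)$ EQs are necessary, whatever the number of MQs and even when $k=O(\log n)$ (Theorem 4).

The first learner uses weighted majority voting [14] and the method of Auer and Long [3], who simulate a learner on all possible answers to its queries. Chase and Freitag [7] also study query bounds for automata without regard to time, over finite alphabets. Our main new device is a weight that merges the simulations of $\Lambda$ on *all* unions of the letter classes of a state. With it, the cost of locating a faulty letter in a counterexample is paid $O(\mathcal E)$ times per state, rather than per pair of states. The second learner follows [2, 8] in acting as a teacher for instances of $\Lambda$. It organizes them by the logarithmic method of Bentley and Saxe [5] and by error-correcting output codes [10].

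## 2 Preliminaries

We write $[s]=\{1,\dots,s\}$. Logarithms are to base 2.

### 2.1 Learning under Minimally Adequate Teacher

Let $L_*\subseteq\Sigma^*$ be the target. An MQ on $w$ returns $\mathrm{MQ}(w)=1$ if $w\in L_*$ and $0$ otherwise. An EQ on a hypothesis $\mathcal H$ returns "yes" if $L(\mathcal H)=L_*$. Otherwise it returns a *counterexample*, which is any string on which the two languages differ.

Learners are deterministic and confirm their output by a last EQ. As in [8], intermediate hypotheses are SFAs that need not be residual. We let $m\ge2$ bound the length of the counterexamples. We assume $L_*\ne\emptyset,\Sigma^*$, which can be checked by two EQs.

### 2.2 Residual Symbolic Finite Automata

An *effective Boolean algebra* over $\Sigma$ is a set of predicates closed under the Boolean connectives. Each predicate $\varphi$ denotes a set $[\![\varphi]\!]\subseteq\Sigma$. One can evaluate a predicate on a letter, decide whether it is satisfiable, and find a satisfying letter if there is one.

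An SFA has a finite state set $Q$, initial states $Q_0$, final states $F$, and edges labeled by predicates. We write $\delta(q,a)$ for the set of states reached from $q$ by edges whose predicates hold for $a$. We write $L_q$ for the language accepted from $q$. Determinization, minimization, Boolean operations and equivalence testing are effective for SFAs [18].

The *residual languages* of $L_*$ are the sets $u^{-1}L_*=\{v\mid uv\in L_*\}$. One of them is *prime* if it is not the union of the residual languages strictly contained in it. Let $n$ be the number of residual languages and $k$ the number of primes. The minimum deterministic SFA (DSFA) has $n$ states. An *RSFA* is an SFA in which every $L_q$ is a residual language of the accepted language. It is *reduced* if its states correspond one-to-one to the primes.

Following [9], the *canonical* RSFA has the primes as states. A prime $P$ is initial if $P\subseteq L_*$ and final if $\epsilon\in P$, and
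$$\delta(P,a)=\{P'\mid P'\subseteq a^{-1}P\}.$$
Its predicates are disjunctions of predicates of the minimum DSFA. Every residual language is the union of the primes it contains, so induction on string length shows that state $P$ accepts $P$. Hence the canonical RSFA is a reduced RSFA for $L_*$. It can be computed, without queries, from any SFA for $L_*$.

### 2.3 Predicate Learners

We are given a MAT learner $\Lambda$ for the sets denoted by predicates. Its queries are written *mq* and *eq*. Let $\Phi$ consist of all sets
$$\{a\in\Sigma\mid a^{-1}L\in\mathcal S\},$$
where $L$ is a residual language of $L_*$ and $\mathcal S$ is a set of residual languages. This is the family $\Phi$ of [8]. The numbers $\mathcal E\ge1$ and $\mathcal M$ bound the eqs and mqs that $\Lambda$ asks on any target in $\Phi$. Our learners know none of $n,k,m,\mathcal E,\mathcal M$.

The first learner also runs $\Lambda$ on false answers. We assume that, after any answer, $\Lambda$ stops or asks its next query in finite time. This is needed only for computability, since the query bounds hold if a diverging run is regarded as stopped. It is no restriction when all singletons are denotable, because every finite non-contradictory sequence of answers is then true for some denotable set. The second learner does not need this assumption.

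## 3 Learning Algorithms for Residual Symbolic Finite Automata

### 3.1 Learning by Weighted Vote

The first learner does not look for strings leading to the states of the target. It keeps weighted guesses of the whole automaton. We define the weights for sets of letters, then for functions on letters, and then for automata.

**Sets.** Fix an integer $T\ge1$ and a number $0<\beta<1$. Let $\Lambda_T$ behave like $\Lambda$ until $\Lambda$ stops or is about to ask its $(T+1)$-st mq. From then on, $\Lambda_T$ repeats an eq on the empty set forever.

A *run* is a finite dialogue with $\Lambda_T$ that ends in an unanswered eq, all earlier eqs having received counterexamples. The *predicate* of the run is that of its last eq. A run with $i$ mqs and $i'$ counterexamples has weight $2^{-i}\beta^{i'}$.

For a sequence $\sigma$ of pairs $(a,b)\in\Sigma\times\{0,1\}$, we define a finite set $\Pi(\sigma)$ of runs, in the manner of [3].

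- $\Pi(\epsilon)$ consists of all runs ending at the first eq, with the mqs answered in every possible way.
- To obtain $\Pi(\sigma(a,b))$ from $\Pi(\sigma)$, keep each run whose predicate has value $b$ on $a$. To each other run, give $a$ as a counterexample, and replace it by all its continuations to the next eq.

Let $W(\sigma)$ be the total weight of $\Pi(\sigma)$.

**Functions.** Let $Y$ be a finite ordered set with $|Y|\ge2$. A *sample* is a sequence $\sigma$ of pairs in $\Sigma\times Y$. For $S\subseteq Y$, let $\sigma_S$ be obtained by replacing each label $y$ with $1$ if $y\in S$ and with $0$ otherwise. Define
$$G(\sigma)=\prod_{S\subseteq Y}W(\sigma_S)^{2^{1-|Y|}},\qquad r_y(\sigma,a)=\frac{G(\sigma(a,y))}{G(\sigma)},\qquad c=2\lceil\log|Y|\rceil+3 .$$
Let $g_\sigma(a)$ be the first label $y$ that maximizes $r_y(\sigma,a)$. A letter $a$ is *doubtful* for $\sigma$ if $r_y(\sigma,a)\ge2\beta$ for at least two labels $y$.

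**Automata.** A *frame* is a tuple $(s,Y,Q_0,F,j)$ with integers $s\ge1$ and $j\ge2$ and sets $Q_0,F\subseteq[s]$. Here $Y$ is either the set of all subsets of $[s]$, or the set of subsets with at most one element.

A *candidate* $C$ is a frame together with samples $\sigma_1,\dots,\sigma_s$ over $Y$. Its weight is
$$2^{-3s-j}\prod_{q\in[s]}G(\sigma_q)^c,\qquad\text{computed with }\beta=2^{-j}.$$
Its automaton has states $[s]$, initial states $Q_0$, final states $F$, and transitions $\delta(q,a)=g_{\sigma_q}(a)$. We write $C[q,a,y]$ for the candidate obtained by appending $(a,y)$ to $\sigma_q$.

**Algorithm 1.** Run the following phase for $T=1,2,4,\dots$. During a phase, a candidate of weight less than $2^{-T}$ is dropped as soon as it is created.

1. Let $\mathcal C$ be the list of all candidates with empty samples and weight at least $2^{-T}$.
2. While some $C\in\mathcal C$ has a state $q$ and a letter $a$ doubtful for $\sigma_q$, replace $C$ by the candidates $C[q,a,y]$ for all $y\in Y$.
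3. If $\mathcal C$ is empty, start the next phase.
4. Ask an EQ on an SFA accepting exactly the strings that are accepted by at least half of $\mathcal C$, by weight. Stop if the answer is "yes".
5. Let $w$ be the counterexample. Remove every candidate $C$ that misclassifies $w$. If a removed $C$ satisfies $s|w||Y|(2\beta)^c\le1/2$, insert $C[q,a,y]$ for all $q\in[s]$, all letters $a$ of $w$, and all $y\ne g_{\sigma_q}(a)$. Go to Step 2.

Step 2 guesses the label of a known letter, so its cost does not depend on $m$. Step 5 must also guess a position in $w$. By then, Step 2 has ensured that any correction loses enough weight to pay for this guess.

### 3.2 Learning in Polynomial Time

The second learner keeps strings $u_1=\epsilon,u_2,\dots,u_r$ as states, a list of suffixes $v_1,\dots,v_{r-1}$, and the values $\mathrm{MQ}(u_i)$ and $\mathrm{MQ}(u_iv_j)$. Initially $r=1$.

The suffix list is divided into *blocks* whose sizes are distinct powers of two. A new suffix is added as a singleton, and equal-sized blocks are merged as in a binary counter. Only the final result of the merging counts as a newly *created* block.

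Suppose a block $B$ is created when there are $r_B$ states. For a string $x$, let $\lambda_B(x)$ be the least $i\le r_B$ such that $\mathrm{MQ}(xv)=\mathrm{MQ}(u_iv)$ for all $v\in B$. If there is no such $i$, let $\lambda_B(x)=1$. This function never changes, depends only on $x^{-1}L_*$, and can be evaluated with $|B|$ MQs. The *signature* of $x$ is the tuple of the values $\lambda_B(x)$ over the current blocks.

Put $h=8\lceil\log r_B\rceil$. We assign to the labels $1,\dots,r_B$ codewords in $\{0,1\}^h$ at pairwise Hamming distance greater than $h/4$. They can be chosen greedily, since a ball of radius $h/4$ has at most $2^{H(1/4)h}\le2^{7h/8}$ elements, where $H$ is the binary entropy function.

For each state $u$, current block $B$ and $t\in[h]$, we run an instance of $\Lambda$ on the target
$$\{a\in\Sigma\mid\text{bit }t\text{ of the codeword of }\lambda_B(ua)\text{ is }1\}\in\Phi .$$
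Its mqs are answered truthfully, and it is suspended at each eq.

The pending predicates of the $h$ instances for $(u,B)$ map each letter $a$ to a bit vector. Let $\hat\lambda_B(u,a)$ be the least label whose codeword is nearest to this vector. The hypothesis $\mathcal H$ is the DSFA with initial state $u_1$ in which $u$ is final if $\mathrm{MQ}(u)=1$. On reading $a$, it moves from $u$ to the state with signature $(\hat\lambda_B(u,a))_B$, or to $u_1$ if there is no such state.

**Algorithm 2.**

1. Ask an EQ on $\mathcal H$. If the answer is "yes", go to Step 5.
2. By binary search on the counterexample [16], find a state $u$, a letter $a$ and a string $v$ with $\mathrm{MQ}(uav)\ne\mathrm{MQ}(u'v)$, where $u'$ is the $a$-successor of $u$ in $\mathcal H$.
3. *(Repair.)* Evaluate $\lambda_B(ua)$ for the blocks in increasing order of size. At the first $B$ with $\lambda_B(ua)\ne\hat\lambda_B(u,a)$, give $a$ as a counterexample to every instance for $(u,B)$ that is wrong on $a$, and go to Step 1.
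4. *(Extension.)* If there is no such block, add the state $ua$ and then the suffix $v$. Start the instances needed for the new state and the new block, and go to Step 1.
5. For each state $q$ of $\mathcal H$, build $\mathcal H_q$ as follows. Delete $q$, and replace it, as an initial state and as a destination of edges, by all states $p$ with $L_p\subsetneq L_q$. Ask an EQ on $\mathcal H_q$, and declare $L_q$ prime exactly when it fails. Confirm and return the canonical RSFA on these primes.

## 4 Correctness and Termination

We begin with the properties of the weights.

**Lemma 1.**

(a) $W(\epsilon)=1$. If $W_b$ is the weight of the runs in $\Pi(\sigma)$ whose predicate has value $b$ on $a$, then
$$W(\sigma(a,b))=W_b+\beta\,(W(\sigma)-W_b).$$

(b) If $\sigma$ agrees with a set $D$, then $\Pi(\sigma)$ contains a run in which all answers are true for $D$ and all counterexamples occur in $\sigma$. If moreover $D\in\Phi$ and $T\ge\mathcal M$, then $W(\sigma)\ge2^{-\mathcal M}\beta^{\mathcal E}$.

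*Proof.* The continuations of a dialogue to its next eq are the leaves of a finite binary tree in which every inner node has two children. The numbers $2^{-\text{depth}}$ of these leaves sum to $1$. This gives (a).

For (b), follow the true answer at each mq. A letter is given to this run as a counterexample only when the run's predicate differs from $D$ on it. If $D\in\Phi$ and $T\ge\mathcal M$, the run is a legitimate dialogue of $\Lambda$ with target $D$. It therefore has at most $\mathcal M$ mqs and at most $\mathcal E$ counterexamples. ∎

By (a), $r_y(\sigma,a)$ depends on $a$ only through the values of the finitely many predicates in the sets $\Pi(\sigma_S)$. Hence the set of doubtful letters and the sets $g_\sigma^{-1}(y)$ are computable Boolean combinations of those predicates. In particular, the automaton of a candidate is an SFA. The hypothesis in Step 4 is obtained by determinizing these SFAs and taking their product. All weights are real algebraic numbers and can be compared exactly. Thus every step of Algorithm 1 is effective.

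**Lemma 2.** Let $\beta\le1/4$, and write $r_y$ for $r_y(\sigma,a)$.

(a) $r_y+r_{y'}\le1+\beta$ for all distinct $y,y'\in Y$.

(b) If $a$ is doubtful, then $r_y\le1-\beta$ for all $y$, and $\sum_{y\in Y}r_y^{\,c}\le1$.

(c) If $a$ is not doubtful, then $r_y<2\beta$ for all $y\ne g_\sigma(a)$.

*Proof.* (a) Let $\rho_S(y)=W((\sigma(a,y))_S)/W(\sigma_S)$. By Lemma 1(a), $0<\rho_S(y)\le1$. Let $\mathcal S$ be the family of sets containing exactly one of $y$ and $y'$, so that $|\mathcal S|=2^{|Y|-1}$. For $S\in\mathcal S$, Lemma 1(a) gives $\rho_S(y)+\rho_S(y')=1+\beta$.

Drop the factors outside $\mathcal S$ from $r_y$ and apply the inequality of arithmetic and geometric means:
$$r_y\le\prod_{S\in\mathcal S}\rho_S(y)^{1/|\mathcal S|}\le\frac1{|\mathcal S|}\sum_{S\in\mathcal S}\rho_S(y).$$
Adding the same inequality for $y'$ proves (a).

(b) Let $x\ge z$ be the two largest of the numbers $r_y$. We have $z\ge2\beta$, so (a) gives
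$$x\le1+\beta-z\le1-z/2\le1-\beta,\qquad z\le(1+\beta)/2\le5/8 .$$
Since $(5/8)^2<1/2$, the choice of $c$ gives $z^{c-1}\le1/(2|Y|)$. Therefore
$$\sum_yr_y^{\,c}\le x+|Y|z^c\le(1-z/2)+z/2=1.$$

(c) Otherwise both $y$ and $g_\sigma(a)$ would have ratio at least $2\beta$. ∎

**Lemma 3.** Phase $T$ of Algorithm 1 ends after at most $3T$ EQs.

*Proof.* The initial list is finite, and its weight is at most
$$\sum_{s\ge1}\sum_{j\ge2}2\cdot4^s\cdot2^{-3s-j}=1.$$
The weight of $C[q,a,y]$ is $r_y(\sigma_q,a)^c$ times that of $C$. By Lemma 2(b), Step 2 does not increase the total weight. It also terminates, because each replacement multiplies weights by at most $1-\beta$, and weights below $2^{-T}$ are dropped.

In Step 5, the removed candidates carry at least half of the total weight. None of them has a doubtful letter. By Lemma 2(c), the candidates inserted for $C$ weigh together at most $s|w||Y|(2\beta)^c\le1/2$ times as much as $C$. So each counterexample multiplies the total weight by at most $3/4$. Since $(3/4)^{3T}<2^{-T}$, no candidate survives $3T$ counterexamples. ∎

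**Theorem 1.** There is a learner that, using $\Lambda$, returns a reduced RSFA accepting $L_*$ after $O(\mathcal Q)$ EQs and MQs in total, where $\mathcal Q$ is given by (1). The bound holds at every moment of the execution, with $m$ bounding the counterexamples received so far.

*Proof.* Let $M$ be one of the following automata, with its states numbered by $[s]$:

- the canonical RSFA, with $s=k$ and $Y=2^{[k]}$;
- the minimum DSFA, with $s=n$ and $Y$ the set of subsets of $[n]$ of size at most one.

Let $f_q(a)\in Y$ be the set of $a$-successors of $q$ in $M$. In both cases $L_q$ is a residual language and $f_q(a)$ depends only on $a^{-1}L_q$. Hence $f_q^{-1}(S)\in\Phi$ for every $S\subseteq Y$.

Put $j=1+\lceil\log(2sm|Y|)/c\rceil$ and $\beta=2^{-j}$. Then $j\ge2$ and
$$sm|Y|(2\beta)^c\le1/2.\tag{2}$$
Call a candidate *faithful* if its frame consists of $s,Y,j$ and the initial and final states of $M$, and each $\sigma_q$ agrees with $f_q$. If $T\ge\mathcal M$, Lemma 1(b) gives $G(\sigma_q)\ge(2^{-\mathcal M}\beta^{\mathcal E})^2$ for such a candidate. Its weight is then at least $2^{-T_*}$, where
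$$T_*=3s+j+2sc(\mathcal M+j\mathcal E).$$

Consider a phase with $T\ge T_*$, which implies $T\ge\mathcal M$. We claim that $\mathcal C$ contains a faithful candidate as long as the counterexamples have length at most $m$. A faithful candidate is never dropped for its weight, and Step 1 creates one. If Step 2 replaces a faithful $C$, then $C[q,a,f_q(a)]$ is faithful.

Suppose that Step 5 removes a faithful $C$. Its automaton has the initial and final states of $M$ but disagrees with $M$ on $w$. Thus $g_{\sigma_q}(a)\ne f_q(a)$ for some state $q$ and some letter $a$ of $w$. By (2), the faithful candidate $C[q,a,f_q(a)]$ is inserted. This proves the claim.

The algorithm therefore never goes beyond the first phase with $T\ge T_*$. By Lemma 3, it asks at most $12T_*$ EQs. Since $cj\le2c+\log(2sm|Y|)$, $c=O(\log|Y|)$ and $s\le|Y|$, we have
$$T_*=O\bigl(s(\mathcal E+\mathcal M)\log|Y|+s\mathcal E\log m\bigr).$$
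The two choices of $M$ give the two expressions in (1). The algorithm does not depend on this choice, so both bounds hold.

It remains to ensure termination against a teacher whose counterexamples keep growing. Run Algorithms 1 and 2 independently, letting them ask one query each in turn. Algorithm 2 terminates against every teacher, by Theorem 2 below. At the first "yes", compute the canonical RSFA from the accepted hypothesis, confirm it, and return it. The total number of queries is at most $24T_*+O(1)$. ∎

**Theorem 2.** Algorithm 2 returns a reduced RSFA accepting $L_*$ after $O(n^2\mathcal E)$ EQs and $O(n^2\mathcal M\log^2n+n^2\mathcal E\log(nm))$ MQs. Its hypotheses have at most $n$ states. Apart from the time spent in $\Lambda$ and in the operations of the algebra, it runs in time polynomial in $n,m,\mathcal E,\mathcal M$.

*Proof.* We first check Step 2. For a counterexample $w$, let $\alpha_i$ be the answer to an MQ on the state reached after $i$ letters, followed by the rest of $w$. Then $\alpha_0=\mathrm{MQ}(w)$, while $\alpha_{|w|}$ is the verdict of $\mathcal H$ on $w$. These values differ. Binary search finds $i$ with $\alpha_i\ne\alpha_{i+1}$ using $O(\log m)$ MQs, and this gives $u,a,v$.

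Next we show that the states always have distinct signatures. At an extension, the predicted signature of $ua$ is its true signature. Hence the only old state that can share it is $u'$, and $v$ separates $ua$ from $u'$. After the extension, any two states are therefore separated either by $\lambda_B$ for a surviving block $B$, or by a suffix in the new block $B'$. In the second case $\lambda_{B'}$ separates them, since every current state $x$ agrees with $u_{\lambda_{B'}(x)}$ on all suffixes in $B'$.

A signature depends only on the residual language, so $r\le n$. There are thus fewer than $n$ extensions and fewer than $n$ created blocks. The size of the $t$-th created block is the largest power of two dividing $t$. Summing over all created blocks gives
$$\sum_B|B|\le n(1+\log n).\tag{3}$$

At a repair of $(u,B)$, the predicted bit vector is at least as close to a wrong codeword as to the right one. Its distance from the right one therefore exceeds $h/8$, and more than $h/8$ instances receive a counterexample. The $h$ instances receive at most $h\mathcal E$ counterexamples altogether. So each pair $(u,B)$ is repaired at most $8\mathcal E$ times. Every failed EQ in Step 1 causes a repair or an extension, and Step 5 asks at most $n+1$ EQs. The number of EQs is thus at most $8n^2\mathcal E+2n+1$.

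The MQs are spent as follows.

1. The stored values and the evaluations preceding extensions take $O(n^2)$ MQs.
2. For each pair $(u,B)$, the mqs take $O(|B|\mathcal M\log n)$ MQs. By (3), the total is $O(n^2\mathcal M\log^2n)$.
3. A repair of $(u,B)$ is found with fewer than $2|B|$ MQs, because the smaller blocks have distinct power-of-two sizes. By (3), the total is $O(n^2\mathcal E\log n)$.
4. The binary searches take $O(n^2\mathcal E\log m)$ MQs.

In Step 5, $\mathcal H$ is a DSFA for $L_*$ with at most $n$ states, so it is the minimum one. By induction on string length, each state $p$ of $\mathcal H_q$ accepts a subset of $L_p$, and it accepts all of $L_p$ if $L_q$ is not prime. In that case $L(\mathcal H_q)=L_*$.

If $L_q$ is prime, take $v\in L_q$ that lies in no $L_p\subsetneq L_q$, and take a shortest string $x$ leading $\mathcal H$ to $q$. After reading $x$, the automaton $\mathcal H_q$ is exactly in the states $p$ with $L_p\subsetneq L_q$. It therefore rejects $xv\in L_*$. Hence Step 5 identifies the primes.

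Finally, $2^h$ is polynomial in $n$. So the codes, and the Boolean combinations that label $\mathcal H$, can be built in polynomial time. The inclusions between the languages $L_p$ are decided on the product of $\mathcal H$ with itself. ∎

We can also let the two algorithms take turns after each EQ, rather than after each query, and stop at the first "yes" as before. Algorithm 1 asks no MQs, so we obtain the following.

**Corollary 1.** A reduced RSFA can be learned with $O(\min\{\mathcal Q,n^2\mathcal E\})$ EQs and the number of MQs stated in Theorem 2.

Table 1 compares the bounds. The row for [2] is as given in [8].

**Table 1.** Upper bounds for learning a reduced RSFA.

| Learner | EQs | MQs |
|---|---|---|
| Chubachi et al. [8] | $O(n^4\mathcal E)$ | $O(n^6(\mathcal E+\mathcal M)+n^5\mathcal E\log m)$ |
| [2], then conversion | $O(n^3\mathcal E)$ | $O(n^4\mathcal M+n^4\mathcal E\log m)$ |
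| Theorem 2 (polynomial time) | $O(n^2\mathcal E)$ | $O(n^2\mathcal M\log^2n+n^2\mathcal E\log(nm))$ |
| Theorem 1 | $O(\mathcal Q)$ | $O(\mathcal Q)$ |

## 5 Lower Bounds

In this section, a learner is any deterministic strategy that learns all SFA languages over the given algebra. It may be designed for that algebra, and its time and hypothesis size are unrestricted.

### 5.1 Total Number of Queries

A family of languages *shatters* a set $X$ of strings if every subset of $X$ equals $L\cap X$ for some member $L$. The next lemma is the VC-dimension bound of Maass and Turán [15], with the constant of Auer and Long [3]. We include the proof because we need to know which counterexamples are used.

**Lemma 4.** Suppose a family of targets shatters a finite set $X$. For every learner, there are a target in the family and a teacher that answers at least $|X|\log(4/3)$ queries without saying "yes", using only counterexamples from $X$.

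*Proof.* Define $\Pi$ and $W$ for the given learner in place of $\Lambda$, with strings in place of letters, $T=|X|$ and $\beta=1/2$. By Lemma 1(a), one of the two labels of any string multiplies $W$ by at most $3/4$. Labeling the strings of $X$ one after another gives a sequence $\sigma$ with $W(\sigma)\le(3/4)^{|X|}$.

Choose a target that agrees with $\sigma$, and take the truthful run of Lemma 1(b). If this run was cut off at $T$ MQs, it already contains $|X|$ answered queries. Otherwise it is a dialogue of the original learner. Its weight is $2^{-i}$, where $i$ is the number of answered queries, so $2^{-i}\le(3/4)^{|X|}$. ∎

**Theorem 3.** Let $N\ge6$, $\mathcal E\ge6$, $\mathcal M\ge0$ and $m\ge N$ be integers. In each of the following cases, there are an algebra and a predicate learner $\Lambda$ for which every learner can be forced to ask the stated number of queries while receiving only counterexamples of length at most $m$:

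(a) $\Omega(N^2(\mathcal E+\mathcal M)+N\mathcal E\log m)$ queries, on a target with $k\le N$;

(b) $\Omega(N(\mathcal E+\mathcal M)\log N+N\mathcal E\log m)$ queries, on a target with $n\le N$.

For these targets, $\Lambda$ asks at most $\mathcal E$ eqs and $\mathcal M$ mqs on every set in $\Phi$.

*Proof.* We give one construction for each summand and use the one with the larger bound. In both, the alphabet is finite and every subset is denotable. Put $h=\lfloor N/2\rfloor-1\ge2$.

*First summand.* This is a residual counterpart of the VC-dimension bounds of Ishigami and Tani [13]. Let $\Sigma=\Gamma\cup\{\#,\flat\}$ with $|\Gamma|=\mathcal E+\mathcal M-3$. The learner $\Lambda$ asks mqs on $\mathcal M$ fixed letters, conjectures the set of positive ones, and adds each counterexample to its conjecture. Only $\mathcal E-1$ letters are not queried, so it asks at most $\mathcal E$ eqs.

For $1\le\ell\le h$, let
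$$X=\{\#^ia\#^j\mid0\le i<h,\ a\in\Gamma,\ 0\le j<\ell\}.$$
The strings of $X$ have length at most $m$. The targets $L=Z\cup\{\flat\#^{\ell-1}\}$ with $Z\subseteq X$ shatter $X$.

Every residual language of such an $L$ is either $(\#^i)^{-1}L$ with $i<h$, or a subset of $\{\#^j\mid j<\ell\}$. Each singleton $\{\#^j\}$ with $j<\ell$ is a residual language, so no larger subset is prime. Hence $k\le h+\ell$ and $n\le h+2^\ell$. Take $\ell=h$ for (a) and $\ell=\lfloor\log h\rfloor$ for (b). Since $|X|=h\ell|\Gamma|$, Lemma 4 gives the first summand.

*Second summand.* We let a string list half of the possible values of an unknown letter, a device familiar from multiple-instance learning [17]. Let $e=\lfloor\mathcal E/2\rfloor-2\ge1$ and $\ell=\lfloor\log m\rfloor$. Put $\Gamma=[e]\times\{0,1\}^\ell$ and $\Sigma=\Gamma\cup\{\#\}$. For any choice of vectors $x_{i,t}\in\{0,1\}^\ell$, define
$$D_i=\{(t,x_{i,t})\mid t\in[e]\},\qquad L=\bigcup_{0\le i<h}\#^i\,\Gamma^*D_i\Gamma^* .$$
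The residual languages are among $(\#^i)^{-1}L$ and $\Gamma^*D_i\Gamma^*$ for $i<h$, together with $\Gamma^*$ and $\emptyset$. So $k\le n\le2h+2\le N$.

Every set in $\Phi$ is a union of some of $\{\#\}$, $D_i$ and $\Gamma\setminus D_i$, for a single $i$. Thus it or its complement has at most $e+1$ elements. Let $\Lambda$ start from $\emptyset$ and add counterexamples. On receiving the $(e+2)$-nd counterexample, it switches to $\Sigma$ and removes counterexamples from then on. It learns every subset of $\Sigma$. On sets in $\Phi$ it uses no mqs and at most $2e+4\le\mathcal E$ eqs.

For $t\in[e]$ and $b\in[\ell]$, let $w_{t,b}$ list all letters $(t,x)$ such that bit $b$ of $x$ is $1$. The string $\#^iw_{t,b}$ has length at most $h+2^{\ell-1}\le m$. It belongs to $L$ exactly when bit $b$ of $x_{i,t}$ is $1$. These $he\ell$ strings are shattered, and Lemma 4 gives the second summand. ∎

### 5.2 Number of Equivalence Queries

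The EQ bound of Theorem 1 contains $\mathcal M$, while that of Theorem 2 contains $n$. One might hope for a bound polynomial in $k$, $\mathcal E$ and $m$ alone. The next theorem rules this out and shows that the EQ bound of Theorem 2 is optimal.

**Theorem 4.** Let $N=2^\ell$ with $\ell\ge2$, and let $\mathcal E\ge2$. There are an algebra and a predicate learner $\Lambda$ with the following property. For every learner, there is a target with $N\le n\le2N+4\ell+5$ and $k\le4\ell+4$ such that

- $\Lambda$ asks at most $\mathcal E$ eqs on every set in $\Phi$, and
- a teacher can answer the first $N^2(\mathcal E-1)$ EQs with counterexamples of length at most $3$.

*Proof.* **The algebra.** Let $\Sigma=(\{0,\dots,K\}\times\mathbb N)\cup\{\infty\}$, where $K$ is sufficiently large in terms of $N$. The predicates denote the finite subsets of $\Sigma\setminus\{\infty\}$ and their complements.

The letters $(0,t)$ are called *secret*. A *bar* of height $R\ge1$ in column $d\ge1$ is the set $\{d\}\times\{0,\dots,R-1\}$. It *covers* the secret letters $(0,t)$ with $t<R$.

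The learner $\Lambda$ first asks an mq on $\infty$. Complementing if necessary, it may then assume that its target is finite. In each column $d\ge1$, it queries $(d,0),(d,1),\dots$ until the first negative answer. Next it queries all secret letters covered by the bars it has found. It conjectures the set of positive letters seen so far and adds each counterexample.

This learns every denotable set. Suppose the finite target is a union of bars and secret letters. Then the number of eqs is one plus the number of its secret letters that none of its bars covers.

The indices $i,j$ below range over $\{0,\dots,N-1\}$. A *half* is the set of indices with a prescribed value in one of the $\ell$ bit positions, so there are $2\ell$ halves. Fix letters $x_i$ for all $i$, and letters $x'_I,x''_I$ for all halves $I$. Each of them is a bar of height one in a column of its own. Every bar introduced below also has a column of its own.

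**The teacher.** The teacher keeps a language $L$, initially $\bigcup_ix_i\Sigma^2$, and sets $Z_{ij}$, initially empty. A secret letter is *fresh* if it has not been chosen before and occurs in no earlier MQ or counterexample.

The teacher changes $L$ in $N^2(\mathcal E-1)$ steps. It takes $j=0,\dots,N-1$ in order, and for each $j$ it makes $\mathcal E-1$ steps for every $i$.

- The first step for $j$ begins by choosing a fresh letter $y_j$ and a bar $H_j$ covering all secret letters chosen so far. It deletes $x_{i'}H_jy_j$ from $L$ for all $i'$.
- Every step for $(i,j)$ chooses a fresh letter $a$, adds it to $Z_{ij}$, and deletes $x_iay_j$ from $L$.

MQs are answered according to the current $L$. If a hypothesis differs from $L$ on a string of length at most $3$, the teacher returns such a string. Otherwise it makes the next step and returns the deleted string $x_iay_j$.

Every string whose membership changes contains a fresh letter, so all earlier answers stay valid. Between two steps, the learner therefore faces a legitimate teacher for the current $L$. It must eventually propose a hypothesis that triggers the next step. Hence all the steps take place.

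**The target.** After the last step, $L=\bigcup_ix_iA_i$, where
$$A_i=\Sigma^2\setminus\bigcup_j(H_j\cup Z_{ij})\,y_j .$$
Choose a fresh letter $z$, and bars $H_I$ and $H_{I,j}$ that cover all chosen secret letters. Define
$$A_I=\Sigma^2\setminus\bigcup_j\Bigl(H_j\cup H_{I,j}\cup\bigcup_{i\in I}Z_{ij}\Bigr)y_j,$$
$$B_j=\Sigma\setminus\{y_j\},\qquad B_I=\Sigma\setminus\bigl(H_I\cup\{y_j\mid j\in I\}\bigr).$$
The target is
$$L_*=L\cup\bigcup_I\bigl(zx'_IA_I\cup zx''_IB_I\bigr).$$
Since $z$ is fresh, all answers given so far are valid for $L_*$.

The residual languages of $L_*$ are $L_*$, $z^{-1}L_*$, the languages $A_i,A_I,B_j,B_I$, and $\Sigma,\{\epsilon\},\emptyset$. The $A_i$ are distinct, so $N\le n\le2N+4\ell+5$.

The halves containing $i$ intersect in $\{i\}$. There are at least two of them, and bars belonging to different halves are disjoint. Therefore
$$A_i=\bigcup_{I\ni i}A_I,\qquad B_j=\bigcup_{I\ni j}B_I ,$$
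and every term of these unions is a proper subset. None of $A_i$, $B_j$ and $\emptyset$ is prime, which gives $k\le4\ell+4$.

**The cost of $\Lambda$.** The family $\Phi$ is closed under complement, so it suffices to count the uncovered secret letters in its finite members. We go through the residual languages.

- At $L_*$, the only secret letter that can occur is $z$. At $B_j$, it is $y_j$.
- At $A_i$, a nonempty finite member is $\bigcup_{j\in J}(H_j\cup Z_{ij})$ for some $J$. The bar $H_{\max J}$ covers all its secret letters, except possibly the $\mathcal E-1$ letters of $Z_{i,\max J}$.
- At $A_I$ and $B_I$, every nonempty finite member contains a bar that covers all its secret letters.
- At the other residual languages, no finite member contains a secret letter.

In every case $\Lambda$ asks at most $\mathcal E$ eqs. ∎

### 5.3 Analyses and Discussions

No learner attains both the total of Theorem 1 and the EQ bound of Theorem 2. This follows from a standard adversary argument, of the kind used for deterministic automata by Balcázar et al. [4].

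Take an alphabet of $\mathcal M\ge2$ letters, including $\#$, and let $\Lambda$ query all of them, so that $\mathcal E=1$. For $h\ge2$, consider the targets
$$\{\#^ia\#^{j(i,a)}\mid0\le i<h,\ a\ne\#\},\qquad0\le j(i,a)<h.$$
They have $n\le2h+1$. The teacher keeps a set $J_{i,a}$ of possible values of $j(i,a)$, initially $\{0,\dots,h-1\}$.

It answers an MQ on $\#^ia\#^j$ positively if $J_{i,a}=\{j\}$. Otherwise it answers negatively and deletes $j$ from $J_{i,a}$. All other MQs receive a negative answer. On an EQ, it picks $j\in J_{i,a}$ with $|J_{i,a}|\ge2$, as long as this is possible, and returns $\#^ia\#^j$. It deletes $j$ if the hypothesis accepts this string, and sets $J_{i,a}=\{j\}$ otherwise.

The sum $\sum_{i,a}(|J_{i,a}|-1)$ drops by at most $1$ per MQ and by at most $h-1$ per EQ. It must reach $0$ before the teacher says "yes". Hence
$$\#\mathrm{MQ}+(h-1)\,\#\mathrm{EQ}\ \ge\ h(h-1)(\mathcal M-1).$$
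For large $\mathcal M$, a learner with $O(n^2\mathcal E)$ EQs therefore needs $\Omega(n^2\mathcal M)$ MQs. In particular, the term $n^2\mathcal M\log^2n$ in Theorem 2 is optimal for such learners up to the factor $\log^2n$.

Our lower bounds are worst cases over algebras and predicate learners, and particular algebras can admit better bounds. We have not determined how far the bound in terms of $k$ can be approached when the hypotheses must be small.
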